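# Stagewise Residual Bandits: Almost-Sure Oscillation and the Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Tavory et al. (2026) build contextual bandits by fitting one small model per level of a residual quantizer, each on the residual of the earlier levels. Their regret bound requires these fits to converge. We determine what can be guaranteed for their count-based variant, TS-RQ, at fixed depth. Without damping, we give a two-arm, two-level instance with independent codes and exactly additive rewards on which, almost surely, regret is linear and neither the predictions nor the regret rate converge.

We then prove a guarantee that needs no convergence. Let $\varepsilon$ be the uniform error of the best *one-level* model. In a range of rewards where clipping is eventually inactive, undamped TS-RQ at depth $\ell\ge2$ almost surely has asymptotic regret rate at most $(2^\ell+1)\varepsilon$. On exactly additive instances with dependent codes, the rate comes arbitrarily close to $2^\ell\varepsilon$ with positive probability. Both bounds extend to every damping factor. Our non-convergence argument also applies to misspecified linear Thompson sampling in dimension two.

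## 1 Introduction

A residual quantizer (RQ) maps a context to $\ell$ codes. Tavory et al. (2026) model the reward as a sum of one term per code and fit the terms in stages, as in boosting. The resulting bandit has fixed memory and very cheap updates.

Their main regret theorem bounds the asymptotic regret rate by twice the error of the limiting stagewise predictor. It rests on a consistency condition, Property 3, which they argue for each of their learners. They note that a rigorous strong law for Thompson sampling under misspecification is open.

There are three natural ways to strengthen this result. One could prove the missing strong law. One could replace the stagewise error by a multiple of $\Delta_\ell$, the error of the best additive model. Or one could at least show that extra levels do little harm. We show that all three fail for undamped TS-RQ, and we find the bound that holds instead.

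**Our approach.** Each level averages over the contexts where its arm was played. Those contexts are selected using deeper codes, so a shallow level is biased even when the full model is correct. Deeper levels offset part of this bias, but with a delay.

We use the delay to make one decision self-reinforcing in the short run and self-defeating in the long run. No deterministic policy can then be a limit. Randomized fixed points still exist, and the main technical step shows that Thompson sampling escapes them. For the depth bound, we arrange rare contexts so that each level doubles the error on the common ones.

**Contributions.**

1. *Oscillation under correct specification.* On an explicit additive instance, undamped TS-RQ at depth two almost surely has linear regret and no limiting predictor. Linear regret persists at every depth $\ell\ge2$ and under every asymptotically greedy exploration rule (Theorem 3.1).
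2. *The price of depth.* Away from clipping, we find the best almost-sure bound in terms of $\varepsilon$, to within an additive $\varepsilon$, for every depth $\ell\ge 2$ and every damping factor. Assuming $\Delta_\ell=0$ does not improve it (Theorem 3.2).
3. *No general strong law.* The ridge estimate of ordinary linear Thompson sampling can fail to converge with probability one, under arbitrarily small misspecification (Theorem 3.3).

## 2 Method

**Setting.** Contexts $x_t$ are i.i.d. A frozen codebook assigns codes $k_1(x),\dots,k_\ell(x)\in[b]$, and we discard centroids of probability zero. Playing $a_t\in[K]$ yields $r_t\in\{0,1\}$ with mean $\frac12+g(x_t,a_t)$. The regret is
$$R(T)=\sum_{t\le T}\Big[\max_a g(x_t,a)-g(x_t,a_t)\Big].$$
Using realized rewards changes this by $o(T)$ almost surely. An instance is *additive* if $g(x,a)=\sum_i g_i(k_i(x),a)$, in which case $\Delta_\ell=0$.

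**Stagewise fitting.** Fix $\lambda,\nu>0$ and a damping factor $\eta\in(0,1]$. A *register* is a triple of an arm, a level and a centroid. It stores a count $n$ and a sum $S$, both initially zero, and its estimate is $\theta=S/(\lambda+n)$. The prediction from the first $i$ levels is
$$f_i(x,a)=\sum_{j\le i}\eta^{j-1}\,\theta(a,j,k_j(x)),\qquad f_0=0.$$
In round $t$, each register $(a_t,i,k_i(x_t))$ increments its count and adds the target
$$r_t-\operatorname{clip}\big(\tfrac12+f_{i-1}(x_t,a_t),\,0,\,1\big)$$
to its sum. All predictions in round $t$ use the estimates from before the update.

**Arm selection.** TS-RQ adds independent $\mathcal N(0,\nu^2/(\lambda+n))$ noise to each estimate and plays the arm with the largest perturbed $f_\ell$. This is the algorithm of Tavory et al. at fixed depth. Their analysis takes $\eta=1$ and their experiments take $\eta=1/2$.

More generally, call a non-anticipating selection rule *asymptotically greedy* if, with the same updates,
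$$\sum_{t\le T}\Big[\max_a f_\ell(x_t,a)-f_\ell(x_t,a_t)\Big]=o(T)\quad\text{a.s.}\tag{1}$$
This covers TS-RQ (Lemma A.2), greedy play, and forced exploration at any vanishing rate.

**The oscillating instance.** Let $x$ be uniform on $[0,1]$ and let $b=5$. Optimal sequential $k$-means returns the base-5 digits of $x$, so the codes are independent and uniform. Call $k_1$ the *row* and $k_2$ the *column*. In units of $1/200$, set
$$g(x,1)=h(k_1)+\beta(k_2),\qquad g(x,2)=\beta(6-k_2),\tag{2}$$
$$h=(64,\,64,\,\tfrac1{10},\,-64,\,-64),\qquad \beta=(5,\,5,\,12,\,-11,\,-11).$$
All reward means lie in $[0.12,0.88]$, and $\beta$ has mean zero. Arm 1 is strictly optimal in rows 1 and 2 and in the first three columns of row 3. Arm 2 is strictly optimal elsewhere. We call the cell $(3,3)$ the *center*.

## 3 Analysis

We treat asymptotic regret on instance (2), then the effect of depth, and then linear Thompson sampling.

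### 3.1 Asymptotic regret

**Theorem 3.1 (Oscillation).** *Take instance (2), $\eta=1$, and any $\lambda,\nu>0$.*

*(a) For each $\ell\ge2$ there is $c>0$ such that every asymptotically greedy rule satisfies $\liminf_T R(T)/T\ge c$ almost surely.*

*(b) For TS-RQ with $\ell=2$ there is $c'>0$ such that, almost surely,*
$$\limsup_T R(T)/T-\liminf_T R(T)/T\ge c',$$
*and the predictor $f_2$ does not converge.*

In (b) a first-level estimate fails to converge, although every register is updated infinitely often. So Property 3 of Tavory et al. is false for TS-RQ, and the limiting predictor in their theorem need not exist.

Substituting the stagewise fit under the context distribution does not repair the bound. The codes are independent, so that fit is exact and the bound would be zero, contrary to (a). Part (a) also excludes every bound that vanishes with $\Delta_\ell$.

To see the mechanism, suppose play is optimal off the center and arm 1 receives a fraction $w$ of the center. The fitted advantage of arm 1 at the center is then $\frac1{10}+\frac19$ for $w=0$ and $\frac1{10}-\frac19$ for $w=1$. Neither choice can persist. Yet at every $w$, the immediate effect of choosing arm 1 over arm 2 is to *raise* this advantage, so intermediate values are unstable. Appendix B gives the proof.

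### 3.2 Misspecification and depth

Define the one-level error and its amplified versions by
$$\varepsilon=\min_{g_1}\sup_{x,a}|g(x,a)-g_1(k_1(x),a)|,\qquad E_i=2\varepsilon\prod_{j=1}^{i-1}(1+\eta^j).$$

**Theorem 3.2 (Price of depth).** *Fix $\ell\ge2$, $\eta\in(0,1]$ and $\lambda,\nu>0$.*

*(a) On every instance with $|g|\le\frac14$ and $E_\ell<\frac14$, TS-RQ satisfies*
$$\limsup_T R(T)/T\le E_\ell+\varepsilon\quad\text{almost surely.}$$

*(b) Let $\varepsilon>0$ satisfy $E_\ell<\frac14$, and let $H<E_\ell$. There is a two-arm instance with $|g|\le\frac14$ and one-level error $\varepsilon$ on which TS-RQ satisfies*
$$\Pr\big(\liminf_T R(T)/T\ge H\big)>0.$$
*Its codebook is the optimal sequential $k$-means codebook with $b=8$. Its rewards are additive in the first two codes, and TS-RQ at depth one has sublinear regret on it almost surely.*

For $\eta=1$, the best almost-sure amplification factor therefore lies in $[2^\ell,2^\ell+1]$. This remains true when the deep model is exactly correct.

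For $\eta=1/2$ the factor is below $6$ at every depth. Damping is thus more than a rescaling: it separates exponential amplification from bounded amplification. Part (a) holds for any number of arms and any distribution of codes. Appendix C gives the proof.

### 3.3 The strong law for linear Thompson sampling

Linear Thompson sampling (LinTS; Agrawal and Goyal, 2013) maintains $V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}r_s\phi_s$, where $\phi_s$ is the chosen feature vector. It acts greedily for a sample from $\mathcal N(\hat\theta_t,\nu^2V_t^{-1})$.

**Theorem 3.3 (No strong law).** *For each $0<\alpha<\frac13$ there is an instance with four i.i.d. contexts, two actions, features in $\{\pm1\}^2$, rewards in $\{\pm1\}$ and uniform misspecification at most $3\alpha$, with the following property. For all $\lambda,\nu>0$, almost surely $\hat\theta_t$ does not converge.*

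The proof, in Appendix D, uses the same escape lemma as Theorem 3.1.

## 4 Related Work

**Non-convergence under misspecification.** Nyarko (1991) showed that misspecified Bayesian beliefs can cycle. Esponda, Pouzo and Yamamoto (2021) describe the action frequencies of misspecified Bayesian agents by a differential inclusion, which allows cycles.

Two recent works are closest to ours. Dai, Chen and Qian (2026) study Thompson sampling over finitely many misspecified models. In their self-defeating regime the posterior keeps fluctuating, but it is ergodic and time averages converge. Guo and Xu (2026) exhibit oscillation of misspecified contextual bandits numerically. Their earlier version also proves non-convergence for continuous, strictly positive policy maps that have no fixed point.

In Theorem 3.1 the model is correct, fixed points exist, and the time averages themselves almost surely fail to converge.

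**Other failures of Thompson sampling.** Approximate inference can cause linear regret (Phan, Abbasi-Yadkori and Domke, 2019). LinTS can have linear regret for a time exponential in the dimension (Hamidi and Bayati, 2020). Arm frequencies are unstable when optimal arms tie (Kalvit and Zeevi, 2021; Han, 2026). Instance (2) has no ties, and its oscillation is permanent.

**Error amplification.** The familiar factors are $\sqrt d$ in dimension $d$ (Lattimore, Szepesvári and Weisz, 2020) and $\sqrt K$ with a regression oracle (Foster and Rakhlin, 2020). Maran and Szepesvári (2026) examine amplification along nested classes. Theorem 3.2 gives the factor for stagewise fitting, which is exponential already with two arms.

**Techniques.** Cycling of empirical frequencies goes back to Shapley (1964). The idea that noise drives a stochastic approximation away from unstable points is classical (Pemantle, 1990). That theory uses a fixed smooth vector field, whereas ours becomes discontinuous as the sampling variance vanishes. We therefore prove an escape lemma directly. Its positive-definiteness condition parallels the instability condition of Dai et al.

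## 5 Conclusion

A correct additive model does not make stagewise Thompson sampling consistent, or even convergent. What TS-RQ does inherit is the accuracy of its first level, multiplied by a factor that depends on depth and damping. A guarantee that vanishes with $\Delta_\ell$ requires a change to the undamped estimator, or a rule that does not follow its predictions.

## 6 Limitations

We treat TS-RQ at fixed depth and do not analyze shadow promotion or the two linear RQ variants. The constants in Theorem 3.1 are small and not optimized. Theorem 3.2(b) uses dependent codes, and its failure probability may be tiny. It establishes sharpness for almost-sure guarantees, but leaves open the best factor for expected regret and for independent codes.

## A Basic Properties

Asymptotic statements about trajectories hold almost surely. We write $\mathbb E_t$ for expectation given the first $t$ rounds, and $\Phi$ for the standard normal distribution function, applied coordinatewise.

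**Lemma A.1 (Martingale strong law; Williams, 1991, §§12.13–12.15).** *A martingale with square-integrable increments and predictable variation $\langle M\rangle$ satisfies $M_t=o(\langle M\rangle_t)+O(1)$. In particular, for adapted $W_t\in[0,1]$,*
$$\sum_{s\le t}W_s=(1+o(1))\sum_{s\le t}\mathbb E_{s-1}W_s+O(1).$$

So the reward noise accumulated in a register is $o(n)+O(1)$. If $n\to\infty$, the estimate is within $o(1)$ of the average of its past targets with the noise removed. We use this throughout.

**Lemma A.2 (Exploration).** *TS-RQ updates every register infinitely often and is asymptotically greedy.*

*Proof.* The first claim is the exploration argument of Tavory et al. Targets lie in $[-1,1]$, so score means lie in $[-\ell,\ell]$. Suppose a register of arm $a$ has a bounded count. Whenever its centroid appears, the variance of $a$'s score is bounded below. With probability bounded below, that score exceeds $\ell$ and no other score does. Lemma A.1 then makes the count unbounded, a contradiction.

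All sampling variances therefore vanish. The summands in (1) are bounded, and each is at most twice the largest absolute score perturbation. Their conditional means tend to zero, and Lemma A.1 gives (1). ∎

**Lemma A.3 (Escape from a tie).** *Let $Z_t\in\mathbb R^m$ be adapted. Let $F$, $G$ and $q$ be smooth near $Z^*$, with values in $\mathbb R^m$, $\mathbb R^{m\times d}$ and $\mathbb R^d$. Suppose that*
$$q(Z^*)=0,\qquad F(Z^*)+G(Z^*)w^*=0\quad\text{for some }w^*\in(0,1)^d.$$
*Put $y_t=\sqrt t\,q(Z_t)$ and $\xi=(t+1)(Z_{t+1}-Z_t)$. Suppose that whenever $Z_t$ lies in a fixed neighborhood of $Z^*$,*
$$|\xi|\le C,\qquad \big|\mathbb E_t\xi-F(Z_t)-G(Z_t)\Phi(y_t)\big|\le C\kappa_t,\qquad \mathbb E_t|Dq(Z_t)\xi|^2\ge c,$$
*where $c,C>0$ are constants and $\kappa_t\ge0$ is adapted with $\sum_t\kappa_t/\sqrt t<\infty$ almost surely. If $Dq(Z^*)G(Z^*)$ has positive definite symmetric part, then there is a ball about $Z^*$ such that, almost surely, $Z_t$ lies outside it infinitely often.*

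*Proof.* Set $A=Dq\,G$ and $w=-A^{-1}(Dq\,F+q/2)$, as functions of $Z$. Then $w(Z^*)=w^*$. Take a small ball on which these functions are smooth, $A+A^\top$ is uniformly positive definite, and $w$ stays in a compact subset of $(0,1)^d$. Let $\rho$ be the supremum of $|q|$ on the ball. The constants below remain valid when the ball shrinks, so we may take $\rho$ as small as we like.

*Increments.* For large $t$ with $Z_t$ in the ball, Taylor expansion gives
$$\Delta y=t^{-1/2}(Dq\,\xi+q/2)+O(t^{-3/2}),\qquad |\Delta w|=O(1/t).$$
Consequently, for small $\rho$,
$$\mathbb E_t\Delta y=t^{-1/2}A\,(\Phi(y)-w)+O(b_t),\qquad \mathbb E_t|\Delta y|^2\ge c/t,$$
where $b_t=t^{-3/2}+\kappa_tt^{-1/2}$ is summable.

*A potential.* Let $z=y-\Phi^{-1}(w)$ and
$$U(y,w)=\sum_{j=1}^d\int_{\Phi^{-1}(w_j)}^{y_j}(\Phi(s)-w_j)\,ds .$$
Then $0\le U\le C|z|$, $\nabla_wU=-z$ and $\nabla_yU=\Phi(y)-w$. The last vector is bounded and has norm at least $c\min(|z|,1)$. All second and third derivatives of $U$ are bounded. Hence $U_t=U(y_t,w(Z_t))$ satisfies
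$$\Delta U=(\Phi(y)-w)\cdot\Delta y-z\cdot\Delta w+\tfrac12\sum_j\Phi'(y_j)(\Delta y_j)^2+O(t^{-3/2}).$$
Taking expectations,
$$\mathbb E_t\Delta U\ge \frac{c\min(|z|^2,1)}{\sqrt t}+\frac ct\,\mathbf 1\{|z|\le1\}-\frac{C|z|}{t}-Cb_t .$$
If $|z|\le1$, then $C|z|/t\le\frac c2|z|^2t^{-1/2}+O(t^{-3/2})$. If $|z|>1$, the bound $|z|\le\rho\sqrt t+C$ gives $C|z|/t\le\frac c2t^{-1/2}$ for small $\rho$ and large $t$. In both cases,
$$\mathbb E_t\Delta U\ge c_1d_t-Cb_t,\qquad d_t:=\frac{\min(|z_t|^2,1)}{\sqrt t}+\frac1t .$$
Also $(\Delta U)^2\le C/t\le Cd_t$.

*Conclusion.* Apply Lemma A.1 to the centered increments of $U$ at the large times when $Z_t$ is in the ball. On the event that $Z_t$ eventually stays there, $\sum d_t=\infty$ gives
$$U_t\ge(c_1-o(1))\sum_{s<t}d_s\to\infty .$$
Thus $|z_t|\to\infty$, so $\sum_{s<t}d_s\sim2\sqrt t$ and eventually $U_t\ge c_1\sqrt t$. But $U_t\le C\rho\sqrt t+O(1)$. For small $\rho$ the event has probability zero. ∎

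## B Oscillation Proofs

We use instance (2) with $\eta=1$ and state predictions in units of $1/200$. First-level estimates lie in $(-100,100)$, so second-level targets are never clipped.

### B.1 Fits under a fixed policy

Let $\pi_w$ play optimally off the center, and play arm 1 at the center with probability $w$. Its *fit* is defined level by level: each estimate is the mean target under $\pi_w$, given the fits of the earlier levels.

Call the registers of arm 1 in rows 4 and 5, and of arm 2 in rows 1 and 2, *idle*. All other registers are *active*. Every $\pi_w$ updates each active register at rate at least $2/25$.

For arm 1, the fit is $64$ in rows 1 and 2. In row 3 it is $\frac1{10}+m(w)$, where
$$m(w)=\frac{10+12w}{2+w}.$$
Column 3 sees residual $12$ with weight $2$ and residual $12-m(w)$ with weight $w$. Its fit is $12-wm(w)/(2+w)$. The prediction for arm 1 at the center therefore exceeds the truth by
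$$e(w)=\frac{2m(w)}{2+w}=\frac{20+24w}{(2+w)^2}.$$
By symmetry, the error for arm 2 is $e(1-w)$.

Levels beyond the second have fit zero. Indeed, two-level predictions on played cells have magnitude at most $76+23<100$, so they are not clipped. Each arm's remaining residual has mean zero and is independent of the deeper codes.

The predicted advantage of arm 1 at the center is thus
$$\Gamma(w)=\tfrac1{10}+e(w)-e(1-w).$$
Since $e(0)=5$ and $e(1)=44/9$,
$$\Gamma(0)=\tfrac1{10}+\tfrac19>0,\qquad\Gamma(1)=\tfrac1{10}-\tfrac19<0.\tag{3}$$

Let $Z_t$ list $(\lambda+n)/t$ and $S/t$ for all active registers after round $t$. Let $Z(w)$ list the corresponding values under $\pi_w$: the update rate, and the rate times the fit. The map $w\mapsto Z(w)$ is continuous.

**Lemma B.1 (Tracking).** *For every $\zeta>0$ there is $\delta>0$ such that, under any selection rule, the following holds almost surely for all large $T$. Suppose that for some $w$ and all $t\le T$, each pair of a code vector and an arm has occurred within $\delta T$ of its expected number of times under $\pi_w$. Then $|Z_t-Z(w)|\le\zeta$ for all $t\in[T/2,T]$.*

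*Proof.* Counts differ from their values in $tZ(w)$ by $O(\delta T)$. Put $\delta_i=\delta^{2^{1-i}}$. We claim that the level-$i$ sums differ by $O(\delta_iT)+o(T)$, uniformly in $t\le T$ and $w$. For $i=1$ this follows from Lemma A.1.

Assume the claim through level $i$. For $t\ge\delta_{i+1}T$, the active estimates at these levels are within $O(\delta_{i+1})+o(1)$ of their fits. Earlier rounds contribute $O(\delta_{i+1}T)$ to any sum, and plays that $\pi_w$ never makes contribute $O(\delta T)$. In every other round, the mean target at level $i+1$ is within $O(\delta_{i+1})+o(1)$ of its value under the fit. This proves the claim for $i+1$. Divide by $t\ge T/2$ and take $\delta$ small. ∎

**Proof of Theorem 3.1(a).** Every suboptimal play costs at least $1/2000$ in reward. If $R(T)\le cT$, there are at most $2000cT$ such plays. For small $c$ and large $T$, Lemma B.1 applies with $w=1$. By (3), the predicted advantage of arm 1 at the center is then at most $\Gamma(1)/2<0$ throughout $[T/2,T]$.

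The center appears $T/50+o(T)$ times in this window, and arm 1 is played on all but $2000cT$ of them. For small $c$, the sum in (1) is therefore at least a fixed positive multiple of $T$. This can happen for only finitely many $T$. ∎

### B.2 Play off the center

From now on the rule is TS-RQ and $\ell=2$. A *mistake* is a suboptimal play off the center.

**Lemma B.2.** *The number of mistakes by time $t$ is $O(\log t)$.*

*Proof.* Write each arm's row estimate as its true row effect plus $u_a(i)$. Write its column estimate as its true column effect minus $v_a(j)$. By Lemmas A.1 and A.2, up to $o(1)$:

- $u_a(i)$ is the average column effect of arm $a$ over its past plays in row $i$;
- $v_a(j)$ is the average of the values of $u_a$ used at its past plays in column $j$.

Both therefore lie within $o(1)$ of $[-11,12]$.

*Outer rows.* Each prediction error $u_a(i)-v_a(j)$ has magnitude at most $23+o(1)$. Outside row 3 the true gap is at least $48$, so the predicted gap there has the correct sign and magnitude at least $2-o(1)$. By (1), these rows have $o(t)$ mistakes.

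Since $\beta$ has mean zero, $u_a(i)\to0$ in the two outer rows where $a$ is optimal. Each column register receives $(2/25+o(1))t$ updates from those rows, and at most $(1/25+o(1))t$ others. Hence $v_a(j)$ lies within $o(1)$ of $[-11/3,4]$.

*Ordering in row 3.* The predicted advantage of arm 1 in cell $(3,j)$ is
$$\gamma_j=\tfrac1{10}+D_j+u_1(3)-u_2(3)-v_1(j)+v_2(j),\qquad D=(16,16,0,-16,-16).\tag{4}$$
Here $|v_1(j)-v_2(j)|\le23/3+o(1)$. Fix $j,j'$ with $D_j>D_{j'}$. Since $16-46/3>1/2$, eventually $\gamma_j\ge\gamma_{j'}+\frac12$.

Arm 1 is chosen in cell $(3,j)$ with probability $P_j=\Phi(\gamma_j/s_j)$, where $s_j^2$ is the variance of the score difference. The variances differ only in their column terms, so $|s_j^2-s_{j'}^2|=O(1/t)$. The $\gamma_j$ are bounded. For a large constant $C$ there are two cases.

- If $\max(s_j^2,s_{j'}^2)\ge C/t$, then $s_j/s_{j'}$ is close enough to $1$ that $\gamma_j/s_j\ge\gamma_{j'}/s_{j'}$.
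- Otherwise both variances are below $C/t$. Either $\gamma_j\ge\frac14$, which gives $P_j\ge1-e^{-ct}$, or $\gamma_{j'}\le-\frac14$, which gives $P_{j'}\le e^{-ct}$.

In all cases, eventually $P_{j'}\le P_j+e^{-ct}$.

*Margins in row 3.* Let $N_j$ count the plays of arm 1 in cell $(3,j)$, and let $N=\sum_jN_j\to\infty$. By Lemma A.1, up to errors $o(N)$,
$$N_1,N_2\ \ge\ N_3\ \ge\ N_4,N_5.$$
It follows that
$$-o(N)\le5(N_1+N_2)+12N_3-11(N_4+N_5)\le\tfrac{22}3N+o(N).$$
Thus $u_1(3)$ lies within $o(1)$ of $[0,22/3]$. The same argument with $1-P_j$ gives this for $u_2(3)$. By (4),
$$|\gamma_j-D_j|\le\tfrac1{10}+\tfrac{22}3+\tfrac{23}3+o(1)=15.1+o(1).$$
So eventually every predicted gap off the center has the correct sign and magnitude at least $\frac12$.

*Counting mistakes.* By (1), all active counts now grow linearly. Mistakes in row 3 then have summable conditional probabilities. A mistake in an outer row increments that row's idle register. For large $t$, if this register's count exceeds a suitable multiple of $\log t$, the mistake has conditional probability at most $t^{-2}$. Only finitely many mistakes occur at such times, so each idle count is $O(\log t)$. ∎

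### B.3 Play at the center

**Lemma B.3.** *If $\Gamma(w)=0$, there is a ball about $Z(w)$ outside which $Z_t$ lies infinitely often, almost surely.*

*Proof.* By (3), $0<w<1$. We check the conditions of Lemma A.3 with $d=1$.

Let $q(Z)$ be the predicted advantage at the center, divided by $\nu\sqrt{\sum 1/\bar n}$ in matching units. The sum runs over the normalized counts $\bar n$ of the four registers read there. Arm 1 is then chosen at the center with probability $\Phi(\sqrt t\,q(Z_t))$, and $q(Z(w))=0$.

The vector $\xi$ is the vector of increments to the active counts and sums, minus $Z_t$. In a round without a mistake, its conditional mean given the cell and arm is smooth in $Z_t$. Let $F$ be the mean of $\xi$ under $\pi_0$, and $F+G$ its mean under $\pi_1$. By the definition of the fit, $F+Gw=0$ at $Z(w)$.

Let $\kappa_t$ be the conditional probability of a mistake in round $t+1$. By Lemma B.2, the sum of $t^{-1/2}$ over mistakes is finite. Lemma A.1 gives $\sum\kappa_t/\sqrt t<\infty$.

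At the center, the reward has variance bounded below. It enters two sums of the chosen arm, and both move $q$ in the same direction. This gives the second-moment condition.

It remains to show that $Dq\,G>0$ at $Z(w)$. Since $q=0$ there, only the derivative of its numerator matters. An update moves an estimate by its target minus the estimate, divided by the count. For arm 1 at the center, these mean differences are $12-m(w)$ for the row and $-e(w)$ for the column. Both normalized counts are $(2+w)/25$, and the center has probability $1/25$. Arm 1 therefore contributes
$$J(w)=\frac{12-m(w)-e(w)}{2+w}=\frac{8-10w}{(2+w)^3}.$$
Withholding the update from arm 2 contributes $J(1-w)$.

For $w\in[\frac15,\frac45]$, both terms are nonnegative and one is positive. For $w<\frac15$, we have $J(w)>\frac12$ and $J(1-w)>-\frac1{10}$. The case $w>\frac45$ is symmetric. So the sum is positive. ∎

**Proof of Theorem 3.1(b).** The nonzero rational function $\Gamma$ has finitely many zeros in $[0,1]$. Take a ball from Lemma B.3 for each. By compactness there is $\zeta>0$ such that, for every $w\in[0,1]$, one of the following holds on the closed $\zeta$-ball about $Z(w)$:

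1. it is contained in one of those finitely many balls;
2. the predicted advantage at the center has the sign of $\Gamma(w)$ and is bounded away from zero.

Take $\delta$ from Lemma B.1. Let $w_t$ be the fraction of center rounds up to time $t$ in which arm 1 was played. Suppose that $\limsup w_t-\liminf w_t<\delta$, and put $w=\liminf w_t$. By Lemmas B.1 and B.2, eventually $|Z_t-Z(w)|\le\zeta$.

The first alternative has probability zero by Lemma B.3. In the second, (1) gives $w_t\to1$ if $\Gamma(w)>0$, and $w_t\to0$ if $\Gamma(w)<0$. Both contradict (3). Hence $\limsup w_t-\liminf w_t\ge\delta$ almost surely.

By Lemma B.2,
$$R(T)/T=(1-w_T)/50000+o(1),$$
which proves the first claim. The estimate of arm 1 in row 3 is $\frac1{10}+m(w_T)+o(1)$, and $m$ is strictly increasing, so this estimate does not converge. Its estimate in row 1 tends to $64$. The difference between its predictions at $(3,1)$ and $(1,1)$ therefore does not converge. ∎

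## C Depth Proofs

### C.1 Proof of Theorem 3.2(a)

*Error on all contexts.* We show by induction that
$$\limsup_{t}\ \sup_{x,a}|f_i(x,a)-g(x,a)|\le E_i.\tag{5}$$
Every register is updated infinitely often. A first-level estimate is within $o(1)$ of an average of $g(\cdot,a)$ over its centroid. On that centroid $g(\cdot,a)$ varies by at most $2\varepsilon=E_1$.

Suppose (5) holds for $i-1$. Then eventually $|f_{i-1}|<\frac12$, so clipping stops. Each level-$i$ estimate is within $o(1)$ of an average of past values of $g-f_{i-1}$. Its magnitude is at most $E_{i-1}+o(1)$. Since $E_i=(1+\eta^{i-1})E_{i-1}$, this proves (5).

*Error on played arms.* Consider a register with targets $v_j\in[-1,1]$ and successive estimates $\theta_j$. We use the standard identity for online ridge averages (cf. Azoury and Warmuth, 2001):
$$\sum_{j\le n}(v_j-\theta_{j-1})^2=\min_\theta\Big[\lambda\theta^2+\sum_{j\le n}(v_j-\theta)^2\Big]+\sum_{j\le n}\frac{(v_j-\theta_{j-1})^2}{\lambda+j}.\tag{6}$$
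It holds because step $j$ increases the minimum by $\frac{\lambda+j-1}{\lambda+j}(v_j-\theta_{j-1})^2$. The last sum is $O(\log(n+1))$.

For a sequence of predictors $p$, write $L(p)=\sum_{t\le T}(r_t-\frac12-p(x_t,a_t))^2$. At level one, compare in (6) with the best one-level model $g_1$. This gives $L(f_1)\le L(g_1)+O(\log T)$.

At level $i\ge2$, compare with $\theta=0$ and use
$$(v-\eta^{i-1}\theta)^2\le(1-\eta^{i-1})v^2+\eta^{i-1}(v-\theta)^2.$$
Only finitely many targets are clipped, so $L(f_i)\le L(f_{i-1})+O(\log T)$.

For bounded predictions made before the reward is seen, Lemma A.1 gives $L(p)=L(g)+\sum_t(p-g)^2(x_t,a_t)+o(T)$. Therefore
$$\sum_{t\le T}(f_\ell-g)^2(x_t,a_t)\le\varepsilon^2T+o(T).\tag{7}$$

*Combining.* With $a_t^*$ an optimal arm, the regret of round $t$ equals
$$(g-f_\ell)(x_t,a_t^*)+\big[f_\ell(x_t,a_t^*)-f_\ell(x_t,a_t)\big]+(f_\ell-g)(x_t,a_t).$$
Up to $o(1)$, the time averages of these three terms are at most $E_\ell$, $0$ and $\varepsilon$. These bounds follow from (5), from Lemma A.2, and from (7) with Cauchy–Schwarz. ∎

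### C.2 Proof of Theorem 3.2(b)

*Contexts.* Choose $H'$ with $\max(H,E_{\ell-1})<H'<E_\ell$, and let $\delta>0$ be small. Each context has a type, which assigns one of four labels $+,-,+^\circ,-^\circ$ to each level. The rare types are $P(k,s)$, for $1\le k\le\ell$ and $s\in\{+,-\}$.

| Type | Probability | Labels | $g(\cdot,1)$ |
|---|---|---|---|
| $P(k,s)$ | $\delta^k$ | $s$ before level $k$; $-s$ at level $k$; $s^\circ$ afterwards | $s\varepsilon$ |
| $B$ | $1-2\sum_k\delta^k$ | $+$ at every level | $\varepsilon$ |

Set $g(\cdot,2)=\varepsilon-H'$ everywhere. Since $H'>2\varepsilon$, arm 1 is always optimal, and $|g|\le\frac14$.

The function $g(\cdot,1)$ is $\varepsilon$ times the first label, plus $2s\varepsilon$ if the second label is $s^\circ$. So it is additive in two levels. Each first-level label occurs with both values $\pm\varepsilon$, so the one-level error is $\varepsilon$.

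At depth one, arm 1's estimates are at least $-\varepsilon-o(1)$ and arm 2's tend to $\varepsilon-H'<-\varepsilon$. Regret at that depth is sublinear by Lemma A.2.

*Codebook.* At each level, divide $\{1,2,3,4\}$ equally among the labels that occur. There are two labels at level one and four at every later level. Given the type, independently choose each $v_i$ as a uniform number assigned to its label, times a fair sign. Put $x=\sum_i\rho^{i-1}v_i$.

For small $\rho$, the law of $x$ has eight separated clusters of diameter $O(\rho)$ and fixed positive masses. An optimal 8-means solution has cost $O(\rho^2)$, so it places exactly one centroid near each cluster. That centroid is the cluster mean. It equals $v_1$, because the later signs are fair. The residual has the same form, so sequential $k$-means recovers $v_1,\dots,v_\ell$.

*An auxiliary process.* Let $p_t$ be the probability that TS-RQ assigns to arm 1, given the past and $x_t$. Define a process $Q$ with the same updates. It always plays arm 2 on $B$, and it plays arm 1 with probability $\max(p_t,\frac12)$ on the rare types.

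Every centroid contains a rare type. Under $Q$, all counts of arm 1 therefore grow linearly. The argument of Lemma A.2 shows that all counts of arm 2 are unbounded. Arm 2 has a constant mean, so the induction for (5) shows that its predictions tend to $\varepsilon-H'$.

Arm 1 is played on asymptotically at least half the occurrences of each rare context. So, up to an $O(\delta)$ fraction, its updates at level $i$ come

- from $P(i,-s)$, at a centroid labelled $s$;
- from $P(1,s)$, at a centroid labelled $s^\circ$.

We claim that eventually, up to $O(\delta)$, the residual $g-f_i$ of arm 1 is
$$\begin{cases}
sE_i&\text{on }P(k,s)\text{ with }k>i,\text{ and on }B\text{ with }s=+,\\
0&\text{on }P(1,s),\\
s(1-\eta^{k-1})E_{k-1}&\text{on }P(k,s)\text{ with }2\le k\le i.
\end{cases}\tag{8}$$
At level one, label $s$ has estimate $-s\varepsilon+O(\delta)$, which gives (8).

Suppose (8) holds for $i-1$. Clipping then stops, since $\varepsilon+E_\ell+O(\delta)<\frac12$. Up to $O(\delta)$, the level-$i$ estimate is $-sE_{i-1}$ at label $s$ and $0$ at label $s^\circ$. Subtracting $\eta^{i-1}$ times these estimates gives (8) for $i$.

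Up to $O(\delta)$, arm 1's final prediction is thus $\varepsilon-E_\ell$ on $B$, and at least $\varepsilon-E_{\ell-1}$ on every rare type. For small $\delta$, arm 2's prediction lies strictly between these values. So eventually $p_t\ge\frac12$ on the rare types. All registers read on $B$ have linearly growing counts, so eventually $p_t\le e^{-ct}$ on $B$.

*Change of measure.* Let $\Lambda_T$ be the product, over $t\le T$, of the probability of $a_t$ under TS-RQ divided by its probability under $Q$. Every factor is positive. Under $Q$, the factors are eventually $1$ on rare types and lie in $[1-e^{-ct},1]$ on $B$. Hence $\Lambda_T\to\Lambda_\infty>0$, $Q$-almost surely.

The histories possible under $Q$ are exactly those that never use arm 1 on $B$. By Fatou's lemma,
$$\Pr(\text{TS-RQ never plays arm 1 on }B)=\lim_T\mathbb E_Q\Lambda_T\ge\mathbb E_Q\Lambda_\infty>0.$$
On this event, $\liminf R(T)/T\ge H'\Pr(B)$ almost surely. This is at least $H$ for small $\delta$. ∎

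## D Proof for Linear Thompson Sampling

**Proof of Theorem 3.3.** The context $(j,\omega)$ is uniform on $\{1,2\}\times\{\pm1\}$. Action $u\in\{\pm1\}$ has the feature vector with $u$ in coordinate $j$ and $\omega$ in the other coordinate. Its mean reward is $\alpha(1+2u\omega)$ if $j=1$, and $\alpha(1-2u\omega)$ if $j=2$. The zero predictor has uniform error $3\alpha$.

LinTS takes $u$ to be the sign of coordinate $j$ of its sample. Given the past and $j$, the action is therefore independent of $\omega$. Let $s_t\in[-1,1]^2$ list its conditional means in round $t+1$ for the two values of $j$. Then
$$\mathbb E_t[\phi\phi^\top]=I,\qquad\mathbb E_t[r\phi]=Ms_t,\qquad M=\frac\alpha2\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$
By Lemma A.1, $V_t/t\to I$ and $\hat\theta_t=M\,t^{-1}\sum_{n<t}s_n+o(1)$.

*Nonzero limits.* Suppose $\hat\theta_t\to\theta^*$. Then $\theta^*=Ms^*$ for some $s^*\in[-1,1]^2$. The sampling variance vanishes, so $s_j^*=\operatorname{sign}\theta_j^*$ whenever $\theta_j^*\ne0$.

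If $\theta_1^*>0$, then $s_1^*=1$, which forces $\theta_2^*>0$. Then $s_2^*=1$, which forces $\theta_1^*<0$, a contradiction. Since $M$ commutes with quarter turns, the cases $\theta_1^*<0$ and $\theta_2^*\ne0$ are excluded in the same way.

*The zero limit.* If $\theta^*=0$, then $Z_t=(V_t/t,\ t^{-1}\sum_{n\le t}r_n\phi_n)$ tends to $Z^*=(I,0)$. For $Z=(V,S)$, put
$$q_j(Z)=\frac{(V^{-1}S)_j}{\nu\sqrt{(V^{-1})_{jj}}}.$$
Then $s_t=2\Phi(\sqrt t\,q(Z_t))-\mathbf 1$. We apply Lemma A.3 with
$$F(Z)=(I,-M\mathbf 1)-Z,\qquad Gw=(0,2Mw),\qquad w^*=(\tfrac12,\tfrac12),\qquad\kappa_t=0.$$
At $Z^*$ we have $Dq\,\xi=r\phi/\nu$, which has norm $\sqrt2/\nu$. So the second-moment condition holds nearby. Also $Dq\,G=2M/\nu$ has symmetric part $(\alpha/\nu)I$. Hence $Z_t\to Z^*$ has probability zero. ∎
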